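\documentclass[a4paper,12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bPL}{\hat\beta_{PL}}
\newcommand{\LPL}{\hat\Lambda_{PL}}

\begin{document}

\title{\bf Cox Regression Subsampling with Rare Events:\\ A Sharp Fourth-Root Threshold for Full Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When failures are rare, a large survival dataset can be reduced by keeping its $n_e$ failures together with $q$ weighted censored observations. With the optimal sampling probabilities of Keret and Gorfine, the weighted Cox estimator differs from the full-data estimator by a term of order $q^{-1/2}$, which inflates its variance even when $q$ is proportional to $n_e$. We give a design, requiring no pilot estimate, under which the same estimator and the weighted Breslow estimator have error $O(q^{-2})$. Both have the full-data limit law once $q/n_e^{1/4}\to\infty$. The event rate may tend to zero, delayed entry and time-dependent covariates are allowed, and one subsample serves all time-dependent coefficient models of bounded variation. For the Breslow estimator the result is sharp. Under regular right censoring, the smallest uniform error of any weighted subsample is asymptotically $(\int\sqrt{\lambda_0\lambda_C})^2/(16q^2)$, where $\lambda_0$ is the baseline hazard and $\lambda_C$ is a risk-weighted censoring hazard, and the fourth-root condition is necessary. A data-driven design attains this constant.
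\end{abstract}

{\bf Keywords:} Balanced sampling; Breslow estimator; Optimal subsampling; Rare events; Survival analysis; Time-dependent coefficients.

\section{Introduction}
Biobanks and electronic health records follow very many individuals, few of whom develop any given disease. Fitting the model of Cox (1972) to such data can be expensive, especially with a time-dependent coefficient, since each individual then contributes a row for every failure time at which he or she is at risk. Nearly all of this work is spent on censored individuals. It is natural to ask how many of them are needed.

Keret and Gorfine (2020), henceforth KG, keep all $n_e$ failures among $n$ observations, draw $q$ censored observations with replacement according to probabilities $p_i$, and maximize a weighted partial likelihood (PL). They assume that $n_e/n$ and $q/n$ have positive limits and that $np_i$ is bounded away from zero. Their Theorem 1 places the estimator within $O_P(q^{-1/2})$ of the full-data estimator. Their main result, Theorem 2 with its two-step version Theorem 5, gives asymptotic normality with covariance
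\begin{equation}\label{KG}
n^{-1}\Sigma^{-1}+q^{-1}\Sigma^{-1}\varphi\,\Sigma^{-1},
\end{equation}
where the first term is the full-data covariance and $\varphi$ depends on the $p_i$. Optimal probabilities reduce the second term but do not change its order.

We keep the weighted PL and change how the observations and their weights are chosen. This removes the second term of (\ref{KG}) with far fewer censored observations than failures. We also determine how many are needed if the baseline hazard, on which risk prediction depends, is to be computed from the subsample too.

\subsection{Related Work}
Agassi et al.\ (2024) use (\ref{KG}) to choose $q$. Zhang et al.\ (2024) and Han et al.\ (2026) derive optimal probabilities for Cox-type models when failures are subsampled as well. These methods use independent draws, and their error is of the order of the inverse square root of the subsample size. For logistic regression with a vanishing event rate, Wang et al.\ (2021, 2026) obtain full efficiency when the number of retained non-cases per case diverges.

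Wang, Zeng and Lin (2024) and Su and Wang (2025) reach full efficiency for the Cox coefficients by correcting a subsample estimate with full-data scores or moments. The efficient correction is specific to the fitted model, so a new model needs a new pass through the data. Both methods also subsample failures, and their subsample sizes are not comparable with our $q$. In case-cohort studies, Breslow et al.\ (2009) calibrate the weights on estimated influence functions, and Choi and Kang (2023) balance the sample on them. This reduces the leading sampling variance for a given model.

The closest rate result we know is due to Iashchinskaia and Gladin (2026). For time-fixed covariates, they show that merging neighboring risk sets perturbs the score only to second order, so that slightly more than $n^{1/4}$ groups preserve the limit law of the coefficients. Their objective still involves all the subjects, and their results do not cover the baseline hazard or give a lower bound. We use a related second-order cancellation to remove subjects.

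Several of our tools are classical. The sampling step is Carath\'eodory elimination, randomized as in the cube method (Deville and Till\'e, 2004) and accelerated as in Litterer and Lyons (2012) and Maalouf et al.\ (2019). Summarizing a likelihood by covariate monomials is the idea of Huggins et al.\ (2017), and linear calibration is that of Deville and S\"arndal (1992). The rate $q^{-2}$ and the square-root rule for placing knots are familiar from piecewise linear approximation (de Boor, 1973; Rote, 1992).

\subsection{Main Contributions}
Apart from standard conditions, our general upper bounds need only that the covariate paths have bounded variation. KG do not impose this condition, which is automatic for time-fixed covariates.

$\bullet$ The error $O_P(q^{-1/2})$ is replaced by a deterministic bound $O(q^{-2})$, valid for the whole PL and for the Breslow estimator. The full-data limit law follows when $q/n_e^{1/4}\to\infty$, however slowly $n_e$ grows with $n$ (Theorems 1 and 2).

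$\bullet$ Under regular right censoring, the fourth-root condition is necessary for the weighted Breslow estimator, whatever the design. We find the exact optimal constant and a design that attains it (Theorems 3 and 4).

$\bullet$ KG estimate the baseline hazard from the full risk sets. For their pair of estimators, a calibrated two-step design is fully efficient when its second subsample grows at any rate (Theorem 5).

$\bullet$ The subsample of Theorem 1 works for all submodels and all time-dependent coefficient models of bounded variation at once, with no return to the full data (Theorem 6).

\subsection{Paper Outline}
Section 2 contains the designs and their analysis. Section 3 treats refinements of the model, and Section 4 discusses limitations and open questions.

\section{Methodology}

\subsection{Notation and Model Formulation}
Observation $i$ has entry time $L_i\ge0$, observed time $T_i\le\tau$, failure indicator $\Delta_i$ and covariates $X_i(t)\in\mathbb R^r$, with $r$ fixed. The covariates are bounded, and scaled so that $\|X_i(t)\|_\infty\le1$. Put $Y_i(t)=I(L_i<t\le T_i)$, $N_i(t)=\Delta_iI(T_i\le t)$ and $N=\sum_iN_i$. The failures and the censored observations form the sets $\cE$ and $\cC$, and $t_1\le\dots\le t_{n_e}$ are the failure times.

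A \emph{weight vector} is a $w\in[0,\infty)^n$ with $w_i=1$ on $\cE$. It is a \emph{$q$-subsample} if at most $q$ censored observations are retained, that is, have $w_i>0$. The designs of KG produce $q$-subsamples. For $k=0,1,2$, define
\[
S_w^{(k)}(\beta,t)=\frac1n\sum_{i=1}^nw_iY_i(t)e^{\beta^TX_i(t)}X_i(t)^{\otimes k},
\]
\[
l_w(\beta)=\sum_{i\in\cE}\{\beta^TX_i(T_i)-\log S_w^{(0)}(\beta,T_i)\},\qquad
\hat\Lambda_w(t,\beta)=\int_0^t\frac{dN(u)}{nS_w^{(0)}(\beta,u)}.
\]
Let $U_w=\nabla l_w$ and $\cI_w=-\nabla^2l_w$. The subsample estimators are the maximizer $\tilde\beta$ of $l_w$ and $\tilde\Lambda(t)=\hat\Lambda_w(t,\tilde\beta)$. For the full data, $w\equiv1$, we drop the subscript $w$ and call the estimators $\bPL$ and $\LPL$. The baseline hazard estimator of KG is $\hat\Lambda(t,\tilde\beta)$. Unmarked norms are Euclidean, $I_r$ is the identity matrix, and $x^\alpha$, $|\alpha|$, $\alpha!$ have their usual meaning for a multi-index $\alpha$.

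\subsection{The Balanced Design}
We match covariate monomials over blocks of consecutive failure times, using coarser blocks for higher degrees. We also match the amount by which the data change inside each block.

Let $Z_i(t)=Y_i(t)(1,X_i(t)^T)^T$, and for $j<n_e$ set
\[
d_{ij}=\|Z_i(t_{j+1})-Z_i(t_j)\|_\infty,\qquad \bar d_j=\frac1n\sum_id_{ij},\qquad v=\sum_j\bar d_j.
\]
Give the $j$th failure the position
\[
u_j=\frac{j-1}{2n_e}+\frac{\sum_{l<j}\bar d_l}{2(v+1)}\in[0,1).
\]
For $q\ge2^r+2$, let $J$ be the largest integer with $(2^r+2)2^J\le q$, and put $K_k=2^{J-k}$ for all $k\ge0$. For $k\le J$, the \emph{blocks of level $k$} are the nonempty level sets of $j\mapsto\lfloor K_ku_j\rfloor$. There are at most $K_k$ of them. Each block $A$ is an interval of indices with
\begin{equation}\label{block}
|A|-1\le\frac{2n_e}{K_k},\qquad \sum_{j:\,j,j+1\in A}\bar d_j\le\frac{2(v+1)}{K_k}.
\end{equation}
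Call $w$ \emph{balanced} if $\sum_{\cC}w_i\phi_i=\sum_{\cC}\phi_i$ for each of the variables
\begin{equation}\label{bal}
\phi_i=1,\qquad \phi_i=\sum_{j:\,j,j+1\in A}d_{ij},\qquad \phi_i=\sum_{j\in A}Y_i(t_j)X_i(t_j)^\alpha,
\end{equation}
where $k\le J$, $A$ is a block of level $k$ and $|\alpha|=k$. Since $\sum_{k\ge0}\binom{k+r-1}{k}2^{-k}=2^r$, the number of variables is at most $1+(2^{J+1}-1)+2^{J+r}\le q$.

To draw a balanced $q$-subsample, start from $w\equiv1$. While more than $q$ censored observations are retained, pick $q+1$ of them and a vector $e\ne0$, supported on these, with $\sum e_i\phi_i=0$ for every variable. As $\sum e_i=0$, there are largest numbers $s_+,s_->0$ with $w+s_+e\ge0$ and $w-s_-e\ge0$. Move to the first vector with probability $s_-/(s_++s_-)$, and otherwise to the second. Each step keeps the balance, removes an observation and has mean zero. The final weights therefore satisfy $E(w_i\mid\text{data})=1$, as inverse probability weights do.

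For speed, split the retained observations into $2q$ nearly equal groups and apply the steps to whole groups, rescaling the weights of a group by a common factor, until at most $q$ groups remain. While more than $4q$ observations are retained, such a round removes at least a quarter of them. With time-fixed covariates each observation is at risk on an interval of indices. Group totals can then be formed by cumulative sums, with constant work per observation and monomial. There are $\binom{J+r}{r}$ monomials, so the total cost is $O(n\log n+n\log^rq+q^4\log n)$ arithmetic operations. This is nearly linear in $n$ for $q\approx n_e^{1/4}\log n_e$.

\subsection{Asymptotic Properties}
The distribution of the data may depend on $n$. We use the following assumptions.
\begin{itemize}
\item[\bf A.1] The observations are iid, and $N_i$ has intensity $Y_i(t)\lambda_0(t)e^{\beta^{oT}X_i(t)}$. Here $\lambda_0=\rho_n\lambda$, with $\beta^o$ and $\lambda$ fixed, $\int_0^\tau\lambda<\infty$, $0<\rho_n\le1$ and $\nu_n:=n\rho_n\to\infty$.
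\item[\bf A.2] The covariates are predictable, and the expected total variation of $Z_i$ on $(0,\tau]$ is bounded in $n$.
\item[\bf A.3] For $k=0,1,2$, $S^{(k)}(\beta^o,t)$ converges in probability, uniformly on $(0,\tau]$, to a deterministic $s^{(k)}(t)$. The function $s=s^{(0)}$ is bounded away from zero.
\item[\bf A.4] $\Sigma=\int_0^\tau\{s^{(2)}-(s^{(1)})^{\otimes2}/s\}\lambda\,dt$ is positive definite.
\end{itemize}
KG consider $\rho_n=1$. Lemma 4 shows that $n_e$ is of exact order $\nu_n$. The first theorem concerns a fixed dataset and uses none of A.1--A.4.

\begin{theorem}
Fix positive $v_0,\kappa,B,\sigma$. There are $M$ and $q_0$, depending only on these numbers and $r$, with the following property. Suppose $v\le v_0$, $n^{-1}\sum_iY_i(t_j)\ge\kappa$ for all $j$, and $q\ge q_0$. Then for every balanced $w$, all $\|\beta\|_1\le B$ and all $t$,
\begin{equation}\label{unif}
|(l_w-l)(\beta)|+\|(U_w-U)(\beta)\|+\|(\cI_w-\cI)(\beta)\|+n|(\hat\Lambda_w-\hat\Lambda)(t,\beta)|\le\frac{Mn_e}{q^2}.
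\end{equation}
If also $\|\bPL\|_1\le B-1$ and $\cI(\bPL)\succeq\sigma n_eI_r$, then $\tilde\beta$ exists, is unique, and
\begin{equation}\label{est}
\|\tilde\beta-\bPL\|\le\frac M{q^2},\qquad \sup_t|\tilde\Lambda(t)-\LPL(t)|\le\frac{n_e}{n}\frac M{q^2}.
\end{equation}
The last bound also holds with $\hat\Lambda(t,\tilde\beta)$ in place of $\tilde\Lambda(t)$.
\end{theorem}

The proof uses three lemmas. We write $\lesssim$ for an inequality up to a constant of the kind allowed in the theorem. For a real sequence $f=(f_j)_{j\le n_e}$, put
\[
\|f\|_V=\|f\|_\infty+\sum_j|f_{j+1}-f_j|,\qquad \|f\|_*=\max_{l}\Big|\frac1{n_e}\sum_{j\le l}f_j\Big|.
\]
The product rule for differences and summation by parts give
\begin{equation}\label{alg}
\|fg\|_V\le\|f\|_V\|g\|_V,\qquad \|fg\|_*\le\|f\|_V\|g\|_*.
\end{equation}
With Section 3 in mind, we let the coefficient vary with $j$. Let $b_1,\dots,b_{n_e}\in\mathbb R^r$ be such that the $V$-norms of the $r$ coordinate sequences sum to at most $B$. For $|\gamma|\le2$ define
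\[
y_w^\gamma(j)=\frac1n\sum_iw_iY_i(t_j)X_i(t_j)^\gamma e^{b_j^TX_i(t_j)}.
\]

\begin{lemma}
If $v\le v_0$ and $w$ is balanced, then
\[
\|y^\gamma\|_V\lesssim1,\qquad \|y_w^\gamma-y^\gamma\|_\infty\lesssim q^{-1},\qquad \|y_w^\gamma-y^\gamma\|_*\lesssim q^{-2}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma 1]
Let $|\alpha|=k$, $f_{i\alpha}(j)=Y_i(t_j)X_i(t_j)^\alpha$ and $D_\alpha=n^{-1}\sum_{\cC}(w_i-1)f_{i\alpha}$. The quantity $f_{i\alpha}(j)$ is a product of $\max(k,1)$ coordinates of $Z_i(t_j)$, so $|f_{i\alpha}(j+1)-f_{i\alpha}(j)|\le(k+1)d_{ij}$.

Suppose $k\le J$ and let $A$ be a block of level $k$. By nonnegativity of $w$, the second variable in (\ref{bal}), and (\ref{block}), the oscillation of $D_\alpha$ on $A$ is at most
\[
\frac{k+1}n\sum_{i\in\cC}(w_i+1)\sum_{j,j+1\in A}d_{ij}
=\frac{2(k+1)}n\sum_{i\in\cC}\sum_{j,j+1\in A}d_{ij}\le\frac{4(k+1)(v+1)}{K_k}.
\]
The third variable gives $\sum_{j\in A}D_\alpha(j)=0$, so this also bounds $|D_\alpha|$ on $A$. In a partial sum of $D_\alpha$ the complete blocks cancel, and at most $2n_e/K_k$ terms remain. Hence
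\begin{equation}\label{mono}
\|D_\alpha\|_\infty\le\frac{4(k+1)(v+1)}{K_k},\qquad \|D_\alpha\|_*\le\frac{8(k+1)(v+1)}{K_k^2}.
\end{equation}
These bounds hold for $k>J$ as well, since then $K_k<1$, while $\sum_iw_i=n$ implies $|D_\alpha|\le2$.

Expanding the exponential gives $y_w^\gamma-y^\gamma=\sum_\alpha b^\alpha D_{\alpha+\gamma}/\alpha!$. By (\ref{alg}) and the multinomial theorem, $\sum_{|\alpha|=k}\|b^\alpha\|_V/\alpha!\le B^k/k!$. Thus
\[
\|y_w^\gamma-y^\gamma\|_*\le\frac{8(v+1)}{4^J}\sum_{k\ge0}\frac{B^k}{k!}(k+3)4^{k+2}\lesssim q^{-2},
\]
because $2^J>q/(2^{r+1}+4)$. The first half of (\ref{mono}) gives the supremum bound in the same way. The bound on $\|y^\gamma\|_V$ follows from the same expansion and $\|n^{-1}\sum_if_{i\alpha}\|_V\le1+(k+1)v$.
\end{proof}

\begin{lemma}
Write $y_w=(y_w^\gamma)_{|\gamma|\le2}$. Let $F$ be a fixed function, twice continuously differentiable on $\{y:y^0>0\}$. Under the conditions for (\ref{unif}), $\|F(y_w)-F(y)\|_*\lesssim q^{-2}$, with a constant that also depends on $F$.
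\end{lemma}
\begin{proof}[Proof of Lemma 2]
We have $y^0\ge\kappa e^{-B}$. By Lemma 1, for large $q$ both $y(j)$ and $y_w(j)$ lie in the compact convex set $\{y:y^0\ge\kappa e^{-B}/2,\ \|y\|_\infty\le e^B\}$. On this set $\nabla F$ is bounded and Lipschitz, so $\|\partial_\gamma F(y)\|_V\lesssim1$. Taylor's theorem, (\ref{alg}) and Lemma 1 give
\[
\|F(y_w)-F(y)\|_*\lesssim\sum_\gamma\Big\{\|\partial_\gamma F(y)\|_V\|y_w^\gamma-y^\gamma\|_*+\|y_w^\gamma-y^\gamma\|_\infty^2\Big\}\lesssim q^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}
Let $w$ be any weight vector. If $\cI_w(\beta')\succeq aI_r$ with $a>0$, and $\|U_w(\beta')\|\le a/(6\sqrt r)$, then $l_w$ has a unique maximizer, which lies within $3\|U_w(\beta')\|/a$ of $\beta'$.
\end{lemma}
\begin{proof}[Proof of Lemma 3]
The matrix $\cI_w(\beta)$ is the sum over $j$ of the covariance matrices of $X_i(t_j)$ under probabilities proportional to $w_iY_i(t_j)e^{\beta^TX_i(t_j)}$. If $\|\beta-\beta'\|\le1/(2\sqrt r)$, these probabilities are at least $e^{-1}$ times those at $\beta'$. A variance is the least second moment about a point, so $\cI_w(\beta)\succeq(a/e)I_r$ on this ball. Along any ray from $\beta'$, the derivative of $l_w$ at distance $x\le1/(2\sqrt r)$ is therefore at most $\|U_w(\beta')\|-ax/e$. It is negative on the nonempty range $e\|U_w(\beta')\|/a<x\le1/(2\sqrt r)$. Since $l_w$ is concave, and strictly so on the ball, the claim follows.
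\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $b_j\equiv\beta$. Lemma 2, applied to $\log y^0$, $y^\gamma/y^0$, $y^\gamma y^{\gamma'}/(y^0)^2$ and $1/y^0$, gives (\ref{unif}). For large $q$ it follows that $\cI_w(\bPL)\succeq(\sigma n_e/2)I_r$ and $\|U_w(\bPL)\|\lesssim n_eq^{-2}$. Lemma 3 gives the first bound in (\ref{est}), and in particular $\|\tilde\beta\|_1\le B$. On $\{\|\beta\|_1\le B\}$ the gradient of $\hat\Lambda(t,\cdot)$ has norm $\lesssim n_e/n$. This bounds $\hat\Lambda(t,\tilde\beta)-\LPL(t)$, and (\ref{unif}) at $\tilde\beta$ bounds $\tilde\Lambda(t)-\hat\Lambda(t,\tilde\beta)$.
\end{proof}

For the limit law, let $\Lambda_0(t)=\int_0^t\lambda_0$ and $H(t)=\int_0^t\lambda s^{(1)}/s$. Let $\xi\sim N(0,\Sigma^{-1})$, and let $W$ be an independent continuous centered Gaussian martingale with variance function $\int_0^t\lambda/s$.

\begin{theorem}
Assume A.1--A.4, let $w$ be balanced and let $q\to\infty$. Then
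\[
\|\tilde\beta-\bPL\|+\rho_n^{-1}\sup_t|\tilde\Lambda(t)-\LPL(t)|=O_P(q^{-2}).
\]
If $q/\nu_n^{1/4}\to\infty$, then in $\mathbb R^r\times D[0,\tau]$,
\begin{equation}\label{clt}
\sqrt{\nu_n}\Big(\tilde\beta-\beta^o,\ \frac{\tilde\Lambda-\Lambda_0}{\rho_n}\Big)\xrightarrow{D}(\xi,\ W-H^T\xi).
\end{equation}
Both statements also hold with $\hat\Lambda(\cdot,\tilde\beta)$ in place of $\tilde\Lambda$.
\end{theorem}

The limit in (\ref{clt}) is that of the full-data estimators. For $\rho_n=1$ this is due to Andersen and Gill (1982), and we check that their argument allows $\rho_n\to0$. Let $\mu$ be the measure $dN/\nu_n$. We use the entrywise inequality
\begin{equation}\label{tilt}
|S_w^{(k)}(\beta,t)-S_w^{(k)}(\beta',t)|\le(e^{\|\beta-\beta'\|_1}-1)S_w^{(0)}(\beta',t).
\end{equation}

\begin{lemma}
Under A.1--A.4, $n_e/\nu_n\to\int_0^\tau\lambda s>0$ in probability, and (\ref{clt}) holds for $(\bPL,\LPL)$. Uniformly in $t$ and in $\beta$ in any shrinking neighborhood of $\beta^o$,
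\begin{equation}\label{der}
\nu_n^{-1}\cI(\beta)\xrightarrow{P}\Sigma,\qquad \rho_n^{-1}\nabla_\beta\hat\Lambda(t,\beta)\xrightarrow{P}-H(t).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma 4]
Evaluate $S^{(k)}$ at $\beta^o$. We may insert in every integrand the predictable indicator of $S^{(0)}\ge\inf s/2$, which is identically one with probability tending to one. The compensator of $\mu$ is $\lambda S^{(0)}dt$, and the predictable variation of their difference is $O(1/\nu_n)$. Lenglart's inequality and A.3 give the limit of $n_e/\nu_n$, which is positive by A.4. They also give (\ref{der}) at $\beta^o$, and (\ref{tilt}) extends it to shrinking neighborhoods.

The processes
\[
\frac1{\sqrt{\nu_n}}\sum_i\int_0^t\Big(X_i-\frac{S^{(1)}}{S^{(0)}}\Big)dN_i,\qquad \sqrt{\nu_n}\Big(\int_0^t\frac{d\mu}{S^{(0)}}-\int_0^t\lambda\Big)
\]
are martingales with jumps $O(\nu_n^{-1/2})$ and zero predictable covariation. Their predictable variations converge to $\int_0^t\{s^{(2)}-(s^{(1)})^{\otimes2}/s\}\lambda$ and $\int_0^t\lambda/s$. By Rebolledo's martingale central limit theorem, $\nu_n^{-1/2}U(\beta^o)$ and $\sqrt{\nu_n}\{\hat\Lambda(\cdot,\beta^o)-\Lambda_0\}/\rho_n$ converge jointly to $\Sigma\xi$ and $W$. Lemma 3 gives $\bPL-\beta^o=O_P(\nu_n^{-1/2})$. Expanding $U$ and $\hat\Lambda$ about $\beta^o$ and using (\ref{der}) completes the proof.
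\end{proof}

\begin{proof}[Proof of Theorem 2]
By A.2, $v=O_P(1)$. Together with A.3 and Lemma 4, this shows that for suitable $v_0,\kappa,B,\sigma$ and large $n$, the conditions of Theorem 1 hold with probability as close to one as desired. Now combine (\ref{est}) with Lemma 4.
\end{proof}

\subsection{Optimal Subsamples}
We now optimize over all $q$-subsamples, in the standard right-censoring model.
\begin{itemize}
\item[\bf A.5] $L_i=0$, the covariates are time-fixed, $\rho_n\to\rho\in[0,1]$, and $\lambda$ is continuous and positive on $[0,\tau]$. The censoring time $C\le\tau$ is independent of the failure time given $X$, and the law of $(X,C)$ is fixed. Given $X=x$, $C$ has a density $f(t|x)$ on $[0,\tau)$ that extends continuously in $t$ to $[0,\tau]$. Both $f(t|x)$ and $\Pr(C=\tau|X=x)$ are uniformly bounded above and away from zero.
\end{itemize}
Define
\[
g^{(k)}(t)=E\Big[X^{\otimes k}e^{\beta^{oT}X}f(t|X)\exp\Big\{-\rho e^{\beta^{oT}X}\int_0^t\lambda\Big\}\Big],\qquad g=g^{(0)},
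\]
\[
\lambda_C=g/s,\qquad \psi=\sqrt{\lambda\lambda_C},\qquad \Psi=\int_0^\tau\psi.
\]
The functions $s$, $g^{(k)}$ and $\psi$ are continuous on $[0,\tau]$, and $\psi>0$. The function $\lambda_C$ is the censoring hazard averaged over the risk set with relative risks as weights. If $C$ is independent of $X$, it is the censoring hazard itself.

\begin{theorem}
Assume A.1--A.5. Let $w$ be any sequence of $q$-subsamples, which may depend on the data and on the true parameters. Let $\beta^*$ be any consistent estimator, and put $R(t)=\rho_n^{-1}\{\hat\Lambda_w(t,\beta^*)-\LPL(t)\}$.
\begin{itemize}
\item[(a)] If $q\to\infty$ and $q=o(\nu_n/\log\nu_n)$, then $q^2\sup_t|R(t)|\ge\Psi^2/16-o_P(1)$.
\item[(b)] Suppose that $\sqrt{\nu_n}R(t)\to0$ in probability for each fixed $t$, or that $\sqrt{\nu_n}\{\hat\Lambda_w(\cdot,\beta^*)-\Lambda_0\}/\rho_n$ converges weakly to a continuous process. Then $q/\nu_n^{1/4}\to\infty$.
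\end{itemize}
\end{theorem}

Thus, under A.1--A.5, some sequence of $q$-subsamples satisfies (\ref{clt}) if and only if $q/\nu_n^{1/4}\to\infty$. The reason is that, between two retained censoring times, the full risk set loses censored individuals and the weighted one does not. The Breslow error then follows a parabola whose curvature no choice of weights can change. Two lemmas make this precise. For an interval $A$, let
\[
G^{(k)}(\beta,A)=\frac1n\sum_{i\in\cC}I(T_i\in A,\,T_i<\tau)e^{\beta^TX_i}X_i^{\otimes k}.
\]

\begin{lemma}
Assume A.1--A.5, $q\to\infty$ and $q=o(\nu_n/\log\nu_n)$. Let $\beta'$ be consistent and fix $M$. Uniformly over intervals $A\subset[0,\tau]$ of length at most $M/q$,
\[
\mu(A)=\int_A\lambda s+o_P(q^{-1}),\qquad G^{(k)}(\beta',A)=\int_Ag^{(k)}+o_P(q^{-1}),\quad k=0,1,2.
\]
\end{lemma}
\begin{proof}[Proof of Lemma 5]
First take $\beta'=\beta^o$. Fix an integer $m$ and cut $[0,\tau]$ into $mq$ equal cells. Since $\rho_n\to\rho$, the means on a cell equal the stated integrals up to $o(1/q)$, uniformly. By Bernstein's inequality, a deviation from the mean larger than $\eta/q$ on a given cell has probability at most $2\exp(-c\nu_n/q)$, where $c=c(\eta,m)>0$. The sum of these probabilities tends to zero, which proves the claim for cells. An interval $A$ consists of at most $Mm/\tau$ cells and parts of two others. The entries of $G^{(k)}$ are dominated by $G^{(0)}$, so the two parts contribute $O(1/(mq))+o_P(1/q)$, with a constant free of $m$. Let $m\to\infty$. Finally, passing from $\beta^o$ to $\beta'$ multiplies each summand by $1+o_P(1)$, uniformly.
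\end{proof}

\begin{lemma}
Under the conditions of Lemma 5, let $\beta^*$ also be consistent. For a weight vector $w$ put
\[
D(t)=S_w^{(0)}(\beta^*,t)-S^{(0)}(\beta',t),\qquad R(t)=\rho_n^{-1}\{\hat\Lambda_w(t,\beta^*)-\hat\Lambda(t,\beta')\}.
\]
Suppose that $(a,a+h)\subset(0,\tau)$ contains no retained censoring time, $1/M\le qh\le M$, and $|R(a+h)-R(a)|\le M/q^2$. Then for $0\le x\le1$,
\begin{align}
R(a+h)-R(a)&=-\frac{\lambda(a)}{s(a)}\,h\,D(a+h/2)+o_P(q^{-2}),\label{incr}\\
R(a+xh)&=(1-x)R(a)+xR(a+h)+\frac{x(1-x)}2\Big(\int_a^{a+h}\psi\Big)^2+o_P(q^{-2}).\label{par}
\end{align}
The remainders are uniform in $x$ and in all such $w,a,h$.
\end{lemma}
\begin{proof}[Proof of Lemma 6]
Write $S_w=S_w^{(0)}(\beta^*,\cdot)$ and $S=S^{(0)}(\beta',\cdot)$, so that $dR=(1/S_w-1/S)d\mu$. By A.3 and (\ref{tilt}), $S=s+o_P(1)$ uniformly. For $a<t'<t\le a+h$, no retained censored observation leaves the risk set between $t'$ and $t$. Therefore
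\begin{align*}
D(t)-D(t')&=G^{(0)}(\beta',[t',t))+\frac1n\sum_{i\in\cE:\,t'\le T_i<t}(e^{\beta'^TX_i}-e^{\beta^{*T}X_i})\\
&=g(a)(t-t')+o_P(q^{-1}),
\end{align*}
by Lemma 5, since the sum has $O_P(n/q)$ terms, each uniformly $o_P(1)$.

Next, $D=O_P(1/q)$ on $(a,a+h]$. If $D$ vanishes or changes sign there, the display shows this. Otherwise $1/S_w-1/S$ has constant sign, and at some failure time in the interval its absolute value is at most $Mq^{-2}/\mu(a,a+h]=O_P(1/q)$. As $S$ is bounded above and away from zero, $D=O_P(1/q)$ at that time, and hence throughout.

With $\bar a=a+h/2$, we obtain on the interval
\[
\frac1{S_w(t)}-\frac1{S(t)}=-\frac{D(\bar a)+g(a)(t-\bar a)}{s(a)^2}+o_P(q^{-1}).
\]
The linear function on the right has size and total variation $O_P(1/q)$. Lemma 5 gives $\mu(a,t]=\lambda(a)s(a)(t-a)+o_P(1/q)$. Integration by parts now yields
\[
R(a+xh)-R(a)=-\frac{\lambda(a)}{s(a)}\,xh\,D(\bar a)+\frac{x(1-x)}2\psi(a)^2h^2+o_P(q^{-2}).
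\]
Taking $x=1$ gives (\ref{incr}). Substituting it back and using the uniform continuity of $\psi$ gives (\ref{par}).
\end{proof}

\begin{proof}[Proof of Theorem 3]
We apply Lemma 6 with $\beta'=\bPL$.

(a) It suffices to argue on the event $q^2\sup|R|\le\Psi^2/16$. The retained censoring times cut $(0,\tau)$ into at most $q+1$ gaps. One of them contains an interval $(a,a+h)$ with $\int_a^{a+h}\psi=\Psi/(q+1)$, and $h$ is of exact order $1/q$. By (\ref{par}) at $x=1/2$,
\[
2\sup|R|\ge R(a+h/2)-\frac{R(a)+R(a+h)}2=\frac{\Psi^2}{8(q+1)^2}+o_P(q^{-2}).
\]

(b) Suppose the conclusion fails. A $q$-subsample remains one when $q$ is increased, so along a subsequence we may assume that $q^2/\sqrt{\nu_n}$ has a finite positive limit. Let $h=\tau/(4q)$. The points $a\in[0,\tau-h]$ for which $(a,a+h)$ contains no retained censoring time form a set of measure at least $\tau-(q+1)h\ge\tau/2$.

Fix $\eta>0$. With probability tending to one, some such $a$ has both $|R(a+h/2)-R(a)|$ and $|R(a+h)-R(a)|$ at most $\eta/q^2$. Under the first hypothesis this holds because, by Fubini's theorem and dominated convergence, the measure of $\{t:q^2|R(t)|>\eta/2\}$ tends to zero in probability. Under the second it holds because, by Lemma 4, $\sqrt{\nu_n}R$ is a difference of two asymptotically equicontinuous processes. Now (\ref{par}) gives $(\tau\min\psi/4)^2/8\le3\eta/2+o_P(1)$, which is false for small $\eta$.
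\end{proof}

The proof of (a) suggests placing the retained censoring times at the quantiles of $\psi$. The following design does so. It uses a consistent pilot $\check\beta$, at which all the sums $S$ and $G$ are evaluated. Split $S^{(0)}=S_\cE+S_\cC$ into the contributions of $\cE$ and $\cC$, and call $w_ie^{\check\beta^TX_i}/n$ the \emph{mass} of observation $i$. Let $m=q-\binom{r+2}2$, and choose integers $q'$ with $q'/q\to\infty$ and $q'=o(\nu_n/\log\nu_n)$.

\begin{itemize}
\item[] {\bf Step 1 (locations).} Cut $(0,\tau]$ into $q$ equal cells. On a cell $A$ with right endpoint $t$, set $\hat\psi=(q/\tau)\{\mu(A)G^{(0)}(A)\}^{1/2}/S^{(0)}(t)$. Let $\hat\Psi=\int_0^\tau\hat\psi$ and $\epsilon=\hat\Psi^2/(16m^2)$. Define $z_k$ by $\int_0^{z_k}\hat\psi=(k-\frac12)\hat\Psi/m$ for $1\le k\le m$, and let $z_{m+1}=\tau$.

\item[] {\bf Step 2 (selection).} Independently for $k=1,\dots,m$, draw $i_k$ from the observations censored in $[z_k,z_k+1/q']$, with probability proportional to $e^{\check\beta^TX_i}$. Put $\tau_k=T_{i_k}$, $\tau_0=0$, $\tau_{m+1}=\tau$ and $A_k=(\tau_k,\tau_{k+1}]$.

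\item[] {\bf Step 3 (weights).} For $k=0,\dots,m$, find $c_k>0$ with
\begin{equation}\label{level}
\int_{A_k}\frac{d\mu}{c_k+S_\cE}=\int_{A_k}\frac{d\mu}{S^{(0)}}-\epsilon I(k=0).
\end{equation}
For $k\ge1$, give $i_k$ the mass $c_{k-1}-c_k$.

\item[] {\bf Step 4 (end of follow-up).} On the observations censored at $\tau$, let $\pi_i$ be probabilities proportional to $e^{\check\beta^TX_i}$, under which $X_i$ has mean $\bar x$ and covariance $\Gamma$. Give these observations the masses $c_m\pi_i\{1+\theta^T\Gamma^{-1}(X_i-\bar x)\}$, with $\theta$ chosen so that $U_w(\check\beta)=U(\check\beta)$. By the elimination of Section 2.2, reduce them to at most $\binom{r+2}2$ observations, preserving the mass-weighted sums of $X_i^{\otimes k}$, $k\le2$.
\end{itemize}
All other censored observations get weight zero. The unknown $\nu_n$ cancels from the $z_k$ and from (\ref{level}).

\begin{theorem}
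Assume A.1--A.5, $q\to\infty$ and $q=o(\nu_n/\log\nu_n)$. Let $\check\beta$ be consistent and $\delta=\|\check\beta-\bPL\|$. With probability tending to one, Steps 1--4 produce a $q$-subsample, and
\[
\|\tilde\beta-\bPL\|=o_P(1)\,\delta,\qquad
\rho_n^{-1}\sup_t|\tilde\Lambda(t)-\LPL(t)|\le\frac{\Psi^2/16+o_P(1)}{q^2}+o_P(1)\,\delta.
\]
In particular, if $\check\beta$ comes from a balanced $q$-subsample, then $\|\tilde\beta-\bPL\|=o_P(q^{-2})$ and
\[
\sup_t|\tilde\Lambda(t)-\LPL(t)|=\frac{1+o_P(1)}{16q^2}\Big(\int_0^\tau\sqrt{\lambda_0\lambda_C}\,dt\Big)^2.
\]
\end{theorem}
\begin{proof}[Proof of Theorem 4]
All statements hold with probability tending to one, and remainders are uniform in $k$ and $t$. Until $\theta$ is chosen, $w$ denotes the weights with $\theta=0$, before the reduction in Step 4.

\emph{The weights exist.} Lemma 5 gives $\hat\psi\to\psi$ uniformly, so the spacings of the $z_k$ are of exact order $1/q$. The windows in Step 2 are thus disjoint, and they are nonempty by Lemma 5 with $q'$ in place of $q$. Moreover, $\int_{A_k}\psi=\Psi/m+o_P(1/q)$ for $0<k<m$, and the integral is $\Psi/(2m)+o_P(1/q)$ for $k=0,m$.

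The right side of (\ref{level}) is positive, because the integral has exact order $1/q$ and $\epsilon=O_P(q^{-2})$. The left side decreases strictly and continuously to zero in $c_k$, and is at least the right side at $c_k=\inf_{A_k}S_\cC>0$. So there is a unique solution, with $c_k\ge\inf_{A_k}S_\cC$. For $k\ge1$ the same comparison gives $c_k\le\sup_{A_k}S_\cC$. Since $S_\cC$ is nonincreasing, $c_0\ge\dots\ge c_m>0$. The masses are therefore nonnegative, and by telescoping $S_w^{(0)}=c_k+S_\cE$ on $A_k$.

\emph{The error at the pilot.} Apply Lemma 6 on each $A_k$ with $\beta^*=\beta'=\check\beta$. By (\ref{level}), $R(0)=0$ and $R(\tau_k)=-\epsilon$ for $k\ge1$. The quadratic term in (\ref{par}) lies between $0$ and $2\epsilon+o_P(q^{-2})$ on the inner intervals, and between $0$ and $\epsilon/2+o_P(q^{-2})$ on $A_0$ and $A_m$. Hence
\begin{equation}\label{pilot}
\sup|R|\le\epsilon+o_P(q^{-2})=\{\Psi^2/16+o_P(1)\}q^{-2}.
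\end{equation}

\emph{The covariate moments.} We show that
\begin{equation}\label{mom}
\sup_t\|S_w^{(j)}(t)-S^{(j)}(t)\|=o_P(1),\qquad j=0,1,2.
\end{equation}
By (\ref{incr}), $c_k$ differs from the value of $S_\cC$ at the midpoint of $A_k$ by $o_P(1/q)$ if $k\ge1$, and by $O_P(1/q)$ if $k=0$. For $2\le k\le m$, let $\omega_k$ be the integral of $g$ from $(z_{k-1}+z_k)/2$ to $(z_k+z_{k+1})/2$. Lemma 5 gives $c_{k-1}-c_k=\omega_k+o_P(1/q)$ for these $k$, and $c_0-c_1=O_P(1/q)$. The observations $i_k$ thus contribute
\[
\sum_{k\ge2:\,z_k\ge t}\omega_kX_{i_k}^{\otimes j}+o_P(1)
\]
to $S_w^{(j)}(t)$. Given the data and the pilot, the summands are independent, and their variances sum to $O_P(1/q)$. By Lemma 5 with $q'$, their means are $\omega_k\{g^{(j)}(z_k)/g(z_k)+o_P(1)\}$. Kolmogorov's maximal inequality shows that the contribution is $\int_t^\tau g^{(j)}+o_P(1)$. Summing Lemma 5 over at most $q$ intervals gives the same expression for the full-data term $G^{(j)}([t,\tau))$. The observations censored at $\tau$ contribute $c_m\sum\pi_iX_i^{\otimes j}$ to $S_w^{(j)}$ and $S_\cC(\tau)\sum\pi_iX_i^{\otimes j}$ to $S^{(j)}$, and $c_m=S_\cC(\tau)+O_P(1/q)$. The failures contribute equally to both. This proves (\ref{mom}).

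\emph{The choice of $\theta$.} By A.5, $c_m$ is bounded away from zero. The limiting law of $X$ under $\pi$ is equivalent to the law of $X$, which by A.4 is not carried by a hyperplane. So $\Gamma$ has a positive definite limit. Introducing $\theta$ leaves $S_w^{(0)}$ unchanged and adds $c_m\theta$ to $S_w^{(1)}$. The required value is therefore
\[
\theta=\frac{U_w(\check\beta)-U(\check\beta)}{c_m\int_0^\tau dN/S_w^{(0)}},
\]
which is $o_P(1)$ by (\ref{mom}). The masses stay nonnegative, and (\ref{pilot}) and (\ref{mom}) remain true. The reduction in Step 4 changes none of the $S_w^{(j)}(\check\beta,t)$.

\emph{Conclusion.} Now let $w$ be the final weights. By (\ref{mom}) and (\ref{tilt}), the limits (\ref{der}) also hold for $\cI_w$ and $\hat\Lambda_w$. Since $U_w-U$ vanishes at $\check\beta$ and $U(\bPL)=0$, we get $\|U_w(\bPL)\|=o_P(1)\nu_n\delta$. Lemma 3 gives the bound on $\tilde\beta-\bPL$. Expanding both Breslow estimators about $\check\beta$,
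\[
\rho_n^{-1}\{\tilde\Lambda(t)-\LPL(t)\}=R(t)-H(t)^T(\tilde\beta-\bPL)+o_P(1)\delta,
\]
and (\ref{pilot}) gives the second bound. A balanced pilot has $\delta=O_P(q^{-2})$ by Theorem 2, and Theorem 3(a) supplies the reverse inequality.
\end{proof}

\subsection{A Two-Step Procedure for the Coefficients}
Theorem 3 places no restriction on $\tilde\beta$ alone, or on the estimator $\hat\Lambda(t,\tilde\beta)$ of KG. For these a smaller final subsample suffices, in the general setting of A.1--A.4. Given a pilot $\check\beta$, define
\[
a_i(w)=\frac1{n_e}\int_0^\tau\Big\{X_i(t)-\frac{S_w^{(1)}(\check\beta,t)}{S_w^{(0)}(\check\beta,t)}\Big\}\frac{Y_i(t)e^{\check\beta^TX_i(t)}}{S_w^{(0)}(\check\beta,t)}\,dN(t).
\]
Write $a_i$ for the full-data value, and let $\Omega=n^{-1}\sum_\cC a_ia_i^T$. Up to a common factor, the $a_i$ are the vectors from which KG compute their probabilities.
\begin{itemize}
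\item[] {\bf Step 1.} Compute a consistent pilot $\check\beta$, the $a_i$, and $U(\check\beta)$.
\item[] {\bf Step 2.} Form the variables (\ref{bal}) for the budget $q-r(r+1)/2$, add the distinct entries of $a_ia_i^T$, and draw $w$ as in Section 2.2. For $i\in\cC$ put $w_i(\theta)=w_i(1+\theta^Ta_i)$. Solve
\[
\Phi(\theta):=n_e^{-1}\{U_{w(\theta)}(\check\beta)-U(\check\beta)\}=0
\]
by iterating $\theta\mapsto\theta+\Omega^{-1}\Phi(\theta)$ from zero. Let $\tilde\beta_{TS}$ maximize $l_{w(\theta)}$.
\end{itemize}

\begin{theorem}
Assume A.1--A.4, $\|\Omega^{-1}\|=O_P(1)$ and $q\to\infty$. With probability tending to one, the iteration converges and $w(\theta)$ is a $q$-subsample. Moreover,
\[
\|\tilde\beta_{TS}-\bPL\|=O_P(q^{-2})\,\|\check\beta-\bPL\|.
\]
If $\check\beta-\beta^o=O_P(\nu_n^{-1/2})$, then (\ref{clt}) holds for $\tilde\beta_{TS}$ and $\hat\Lambda(\cdot,\tilde\beta_{TS})$, however slowly $q$ grows.
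\end{theorem}
The condition on $\Omega$ corresponds to the nonsingularity of $\varphi$ that KG suppose in proving their Theorem 2. By our Theorem 2, a balanced pilot of size $\lceil\nu_n^{1/4}\rceil$ is accurate enough.

\begin{proof}[Proof of Theorem 5]
Work on an event, of probability as close to one as desired, on which the conditions of Theorem 1 hold, $\|\check\beta\|_1\le B$, and $\|\Omega^{-1}\|$ is bounded. The $a_i$ are then bounded and $\sum w_i=n$. Hence passing from $w$ to $w(\theta)$ changes each $S_w^{(k)}(\beta,t_j)$ by $O(\|\theta\|)$, uniformly for $\|\beta\|_1\le B$. With Lemma 1, this gives $\max_i\|a_i(w(\theta))-a_i\|\lesssim q^{-1}+\|\theta\|$ for small $\theta$. Direct differentiation and the balance on $a_ia_i^T$ give
\[
\Phi'(\theta)=-\frac1n\sum_{i\in\cC}w_i\,a_i(w(\theta))a_i^T=-\Omega+O(q^{-1}+\|\theta\|).
\]
For large $q$, the iteration map therefore has Lipschitz constant at most $1/2$ on a fixed small ball about zero. By (\ref{unif}), $\|\Phi(0)\|\lesssim q^{-2}$. The map thus sends the ball into itself, and its fixed point has $\|\theta\|\lesssim q^{-2}$. It follows that $w(\theta)\ge0$ and that (\ref{unif}) holds for $w(\theta)$ with a larger constant.

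The function $U_{w(\theta)}-U$ vanishes at $\check\beta$, and its derivative is $O(n_eq^{-2})$. So $\|U_{w(\theta)}(\bPL)\|\lesssim n_eq^{-2}\|\check\beta-\bPL\|$, and Lemma 3 gives the stated bound. The last claim follows from Lemma 4.
\end{proof}

\subsection{Variance Estimation}
Whenever (\ref{clt}) holds for one of our designs, no correction for subsampling is needed. All three designs have $S_w^{(k)}(\tilde\beta,t_j)-S^{(k)}(\beta^o,t_j)=o_P(1)$ uniformly in $j$. As in Lemma 4, it follows that $\nu_n\cI_w(\tilde\beta)^{-1}\to\Sigma^{-1}$ in probability. Likewise, with $\tilde H(t)=\nabla_\beta\hat\Lambda_w(t,\tilde\beta)$, the quantity
\[
\int_0^t\frac{dN(u)}{\{nS_w^{(0)}(\tilde\beta,u)\}^2}+\tilde H(t)^T\cI_w(\tilde\beta)^{-1}\tilde H(t),
\]
multiplied by $\nu_n/\rho_n^2$, converges to the variance of $W(t)-H(t)^T\xi$. These are the ordinary model-based variance estimators, with $w$ treated as frequency weights.

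\section{Cox Model Refinements}

\subsection{Delayed Entry and Time-Dependent Covariates}
Theorems 1, 2 and 5 already include both features. With time-fixed covariates and delayed entry, $v\le2$. If covariates are piecewise constant with an average of $k$ changes per individual, then $v\le2+2k$. The design retains whole individuals, so their records can be split into intervals after subsampling.

\subsection{Stratified Analysis}
With a fixed number of strata, draw a balanced $q$-subsample in each. If every stratum satisfies the conditions for (\ref{unif}), the bounds on $l_w$, $U_w$ and $\cI_w$ add over strata. Under the same conditions on $\bPL$ and the total information, the proof of (\ref{est}) then applies to the common coefficient and to each baseline hazard.

\subsection{Time-Dependent Coefficients}
Consider the model $\beta(t)=F(t)\eta$, where $F(t)$ is a known $r\times r'$ matrix of bounded variation. This covers submodels, change points, splines, and $\ln t$ when the failure times are bounded away from zero. Rescale $\eta$ so that the $V$-norms of the entries of $(F(t_j))_j$ sum to at most one. KG note that subsampling before expanding the data saves memory, but that their probabilities are then no longer optimal for the expanded model. A balanced subsample keeps its rate.

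\begin{theorem}
Let $w$ be balanced for the original covariates $X_i$. Then Theorem 1 holds for the model with parameter $\eta$ and covariates $F(t)^TX_i(t)$, simultaneously for all such $F$. The constants may depend on $r'$, but not on $F$.
\end{theorem}
\begin{proof}[Proof of Theorem 6]
If $\|\eta\|_1\le B$, then $b_j=F(t_j)\eta$ is admissible in Lemmas 1 and 2. Up to terms free of $w$, the log PL, score, information and Breslow estimator of the new model are built from sums over $j$ of the functions of $y_w(j)$ used for Theorem 1, each multiplied by at most two entries of $F(t_j)$. By (\ref{alg}), these factors do not increase the $*$-norm. This gives (\ref{unif}). The new covariates are bounded by one, so (\ref{est}) follows from Lemma 3 as before.
\end{proof}
After a single reduction, each such model is fitted on at most $n_e(n_e+q)$ rows, in place of as many as $n_en$. The choice of $F$ may be made after inspecting the subsample.

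\section{Discussion and Future Research}
The variance inflation in (\ref{KG}) comes from drawing censored observations independently. A dependent selection removes it while leaving the weighted Cox analysis unchanged. The obstruction that remains is that a subsample has only $q$ censoring times. This fixes both the fourth-root threshold and the optimal constant.

\subsection{Limitations}
As in KG, the dimension is fixed. The pilot-free design needs $q\ge2^r+2$, and our constants for it grow exponentially with $r$, so it is suited to few covariates. The design of Theorem 4 reserves only $\binom{r+2}{2}$ observations for covariate moments. With any $\sqrt{\nu_n}$-consistent pilot it also yields (\ref{clt}), for $\nu_n^{1/4}\ll q\ll\nu_n/\log\nu_n$. All our designs read the full data, as the optimal probabilities of KG do. The lower bound concerns the weighted Breslow estimator, and does not exclude gains from smoothing it or from storing other summaries. We have not studied finite-sample performance numerically.

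\subsection{Future Research}
$\bullet$ It would be useful to know the best dependence on $r$ that a pilot-free design can achieve.

$\bullet$ The exact constant is established for right censoring with time-fixed covariates. Under delayed entry each retained individual changes the risk set twice, and the optimal constant is open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small
\item Agassi, T., Keret, N. and Gorfine, M. (2024). Mastering rare event analysis: optimal subsample size in logistic and Cox regressions. arXiv:2406.13836.
\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E. and Kulich, M. (2009). Improved Horvitz--Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. \emph{Stat. Biosci.} 1, 32--49.
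\item Choi, K. and Kang, S. (2023). Efficient case-cohort design using balanced sampling. arXiv:2311.05914.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} 34, 187--220.
\item de Boor, C. (1973). Good approximation by splines with variable knots. In \emph{Spline Functions and Approximation Theory}, 57--72. Birkh\"auser.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.
\item Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.
\item Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS} 30.
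\item Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.
\item Keret, N. and Gorfine, M. (2020). Optimal Cox regression subsampling procedure with rare events. arXiv:2012.02122. A later version appeared in \emph{J. Amer. Statist. Assoc.} (2023). Theorem numbers refer to the preprint.
\item Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22, 1301--1327.
\item Maalouf, A., Jubran, I. and Feldman, D. (2019). Fast and accurate least-mean-squares solvers. \emph{NeurIPS} 32.
\item Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 337--361.
\item Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.
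\item Wang, H., Zhang, A. and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. \emph{NeurIPS} 34.
\item Wang, J., Wang, H., Zhang, Q. and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.
\item Wang, J., Zeng, D. and Lin, D.-Y. (2024). Fitting the Cox proportional hazards model to big data. \emph{Biometrics} 80.
\item Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. \emph{J. Comput. Graph. Statist.} 33, 276--288.
\end{list}

\end{document}
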